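# NEURAL NETWORK DENSITY FUNCTIONALS WITH A UNIFORM ERROR PER ELECTRON

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Density-functional theory describes the ground states of all electronic systems by a single functional. Csirik, Laestadius and Oster showed that, after regularization, this functional can be approximated by a neural network on a given compact set of densities. Their network depends on that set and on the particle number, and their energy estimate covers only potentials adapted to the set. We remove these restrictions. For each accuracy we construct one finite convolutional network which, together with an explicit Hartree term, gives the grand-canonical ground-state energy with a small error *per electron*, for every particle number. The energies converge for every potential in $L^{3/2}+L^\infty$. The convergence is uniform over all molecules, of any size, whose nuclear charge per unit cube is below a given bound. The functional is convex, nonnegative and differentiable at positive densities. The same energy statement holds for the Kohn–Sham model with a network as exchange–correlation functional. We bound the size of the networks explicitly, and show that their spatial range has the optimal order in the accuracy with which the functional is approximated.

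## 1. INTRODUCTION

Density-functional theory (DFT) grew out of the Thomas–Fermi model and the theorem of Hohenberg and Kohn [7]. In Lieb's convex formulation [16], the ground-state energy $E_N(v)$ of $N$ electrons in a potential $v$ is the infimum of $F(\rho)+\langle v,\rho\rangle$ over densities of mass $N$. The functional $F$ does not depend on $v$, and its grand-canonical version does not depend on $N$ either. One would like approximations of $F$ to be universal in the same sense.

Since $F$ is discontinuous [10], Kvaal et al. [9] replaced it by its Moreau–Yosida regularization $F^\varepsilon$. Csirik, Laestadius and Oster [1] extended this regularization to densities on all of $\mathbb R^3$ and approximated it by neural networks. Their main result [1, Theorem 3.7] says that, given $\varepsilon,\delta>0$, a particle number $N$ and a compact set $K$ of densities of mass $N$, there is a network $\mathcal{NN}$ with
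$$\Big|E_N(v)-\inf_{\rho\in K}[\mathcal{NN}(\rho)+\langle v,\rho\rangle]\Big|\le\frac\varepsilon2\|v\|^2+\delta\qquad\text{for } v\in V_K.\tag{1}$$
Here $V_K$ consists of the potentials for which restricting the regularized problem to $K$ does not change its value. This class is not explicit, and the network changes with $N$ and $K$. Moreover, for a cubic piece of crystal with $N$ atoms, $\|v\|^2$ is at least of order $N^{4/3}$.

Other convergent approximations of $F$ use coarse-graining [11] or moment constraints [2, 3], with rates on bounded domains in [2]. They keep a minimization over $N$-body states inside the functional. Convex networks on compact subsets of Hilbert spaces are constructed in [8], and learning guarantees independent of the system size are known for gapped lattice models [17]. For Coulomb systems, the closest estimate that is uniform in $N$ is the justification of the local density approximation by Lewin, Lieb and Seiringer [14]. Its error is small only for slowly varying densities, so it cannot be made to vanish for a given molecule.

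We show that convolutional networks, which have been used empirically in DFT [19], give an approximation that is both convergent and universal. In particular, for all $Z$ and $\varepsilon$ there is one finite network whose energy error is at most $\varepsilon N$ for every $N$ and every arrangement of nuclei with charge at most $Z$ in each unit cube. We assume no spectral gap, no neutrality and no existence of a ground state.

**Outline.** After the preliminaries of Section 2, we state three results in Section 3. The first reduces $F$ to a Hartree term plus a convex functional of finite range. The second approximates this functional by a network on a cone containing all mollified densities. The third, Theorem 3.4, is the energy estimate that replaces (1). Section 4 contains the proofs.

## 2. PRELIMINARY NOTIONS

As in [1], the electrons are spinless and move in $\mathbb R^3$. The letters $C,c$ denote positive universal constants that may change from line to line.

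### 2.1. Grand-canonical density functionals

Let $X=L^1\cap L^3$, $X^*=L^\infty+L^{3/2}$ and $\mathcal I=\{\rho\ge0:\sqrt\rho\in H^1\}\subset X$. A *state* $\Gamma$ is a density matrix on the fermionic Fock space that commutes with the number operator. It has a one-body density matrix $\gamma_\Gamma$, a density $\rho_\Gamma$ and a pair density $\rho^{(2)}_\Gamma$. For an even kernel $u$ with $|x|u(x)$ bounded, put
$$W_u(\Gamma)=\frac12\iint u(x-y)\rho^{(2)}_\Gamma(x,y)\,dx\,dy,\qquad D_u(\rho)=\frac12\iint u(x-y)\rho(x)\rho(y)\,dx\,dy,$$
and $I_u(\Gamma)=W_u(\Gamma)-D_u(\rho_\Gamma)$. We omit the subscript when $u=1/|x|$.

For $\alpha\in\{0,1\}$ and $\rho\in\mathcal I$ let
$$F^\alpha(\rho)=\inf_{\rho_\Gamma=\rho}\big[\operatorname{Tr}(-\Delta\gamma_\Gamma)+\alpha W(\Gamma)\big],\qquad J^\alpha(\rho)=F^\alpha(\rho)-\alpha D(\rho),$$
and set $F^\alpha=+\infty$ on $X\setminus\mathcal I$. Then $F=F^1$ is the functional $F_{\rm GC}$ of [1]. The kinetic energy functional $T=F^0$ is also the infimum of $\operatorname{Tr}(-\Delta\gamma)$ over operators $0\le\gamma\le1$ with density $\rho$. The exchange–correlation energy is $E_{\rm xc}=F-T-D$. For real $N>0$, the ground-state energy is
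$$E_N(v)=\inf\Big\{F(\rho)+\langle v,\rho\rangle:\rho\in\mathcal I,\ \int\rho=N\Big\}.$$

We use the following known facts.

**(F1)** $F^\alpha$ is convex, translation invariant and lower semicontinuous on $X$ [15]; see also [1, Theorem 2.1]. Hence Jensen's inequality holds for $X$-valued averages.

**(F2)** For $\rho\in\mathcal I$,
$$\max\Big\{\int|\nabla\sqrt\rho|^2,\ c\int\rho^{5/3}\Big\}\le T(\rho)\le C\int\big(\rho^{5/3}+|\nabla\sqrt\rho|^2\big),\qquad -C\int\rho^{4/3}\le E_{\rm xc}(\rho)\le0.$$
The lower bounds are the Hoffmann-Ostenhof, Lieb–Thirring and Lieb–Oxford inequalities [14, Section 3.1]. The upper bounds are in [14, Theorem 3 and Section 3.3].

**(F3)** If $\rho\in\mathcal I$ and $\int\rho\le1$, then $F^\alpha(\rho)=\int|\nabla\sqrt\rho|^2$. Indeed, a mixture of the vacuum and a one-particle state attains the first lower bound in (F2).

**(F4)** For a state $\Gamma$ and a function $0\le\chi\le1$, there is a localized state with one-body density matrix $\sqrt\chi\,\gamma_\Gamma\sqrt\chi$ and pair density $\chi(x)\chi(y)\rho^{(2)}_\Gamma(x,y)$ [12].

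**(F5)** If countably many $\sigma_j\in\mathcal I$ have supports at mutual distance at least $1/2$, and $\sum_j\sigma_j\in\mathcal I$, then $J^\alpha(\sum_j\sigma_j)\le\sum_jJ^\alpha(\sigma_j)$. For finite sums one takes the product state [13]. The general case follows from (F1) and the continuity of $D$ on $X$. The series converges absolutely by (F2).

**(F6)** If $u$ is continuous and of positive type, and $W(\Gamma)<\infty$, then $I_u(\Gamma)\ge-\frac12u(0)\int\rho_\Gamma$. This is Onsager's argument: expand $D_u(\sum_j\delta_{x_j}-\rho_\Gamma)\ge0$ and take the expectation.

### 2.2. Regularization by convolution

We regularize $F$ by mollifying its argument. Let
$$\eta(x)=\frac{(1+|x|)e^{-|x|}}{32\pi},\qquad \eta_s=s^{-3}\eta(\cdot/s),\qquad \rho_s=\eta_s*\rho=(1-s^2\Delta)^{-3}\rho,$$
and likewise $v_s=\eta_s*v$. For $L>0$ define the convex cone
$$\mathcal C_L=\{\rho\in L^1\cap C^2:\ \rho\ge0,\ |\nabla\rho|\le L\rho,\ \|\nabla^2\rho\|\le L^2\rho\}\subset\mathcal I,$$
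where $\|\cdot\|$ is the operator norm. Its elements satisfy
$$\rho(x+y)\le e^{L|y|}\rho(x),\tag{2}$$
so the nonzero ones are strictly positive. Their mass, height and spatial extent are unrestricted.

**Lemma 2.1.** *Let $0\le\rho\in L^1$ and $0<s\le r$.*

(i) *$\rho_s\in\mathcal C_{1/s}$ and $\rho_s\le(r/s)^3\rho_r$. If $\rho\in\mathcal C_{1/s}$, then $\rho\le C\rho_s$.*

(ii) *If $\rho\in\mathcal I$, then $F^\alpha(\rho_s)\le F^\alpha(\rho)$ and*
$$12\pi s^2\int\rho_s^2\le D(\rho)-D(\rho_s)\le12\pi s^2\int\rho^2 .\tag{3}$$

### 2.3. Convolutional neural networks

Fix a length $\ell\ge1$ and a mesh size $0<h\le1$. Let $\Lambda=\{k\in\mathbb Z^3:|k|_\infty\le2\ell/h\}$ and $d=\#\Lambda\le(5\ell/h)^3$. The input of the network at a point $z$ is the vector $a_\rho(z)\in\mathbb R^d$ of cell averages,
$$a_\rho(z)_k=h^{-3}\int_{[-h/2,h/2]^3}\rho(z+hk+y)\,dy,\qquad k\in\Lambda .$$
On $\mathbb R^d$ we use the norm $|a|=\sum_k|a_k|$. A function $\Phi:\mathbb R^d\to\mathbb R$ defines the functional
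$$\mathcal{NN}_\Phi(\rho)=\int_{\mathbb R^3}\Phi(a_\rho(z))\,dz .$$
It has *range* $5\ell$, meaning that the integrand at $z$ depends only on $\rho$ in the ball $B(z,5\ell)$.

We call $\Phi$ a *convex network with $M$ neurons* if
$$\Phi(a)=\Big(q(a)_+^p+\sum_{j=1}^{M-1}A_j(a)_+^p\Big)^{1/p},\qquad p\ge2 .\tag{4}$$
Here the $A_j$ are affine with $A_j(0)\le0$, and $A_1$ is a positive multiple of $\sum_ka_k$. The function $q$ is a convex quadratic polynomial with $q(0)=0$. Thus $\Phi$ has one layer of ReLU neurons, one of them with a quadratic input, followed by $p$-norm pooling as in [6].

**Lemma 2.2.** *For a convex network $\Phi$, the functional $\mathcal{NN}_\Phi$ is finite, nonnegative, convex and translation invariant on $L^1$, and Lipschitz on bounded sets. It is Gâteaux differentiable at every $\rho\in L^1$ that is positive almost everywhere, with derivative in $L^\infty$.*

## 3. MAIN RESULTS

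### 3.1. A convex finite-range decomposition

Fix an even function $0\le\varphi\in C_c^\infty(-\frac12,\frac12)$ with integral one. For $t>0$ let
$$\kappa_t=1_{[-t/2,t/2]}*\varphi,\qquad\chi_t(x)=\prod_{i=1}^3\kappa_t(x_i),\qquad P=t+3 .$$
A *block* is a triple $b=(t,O,z)\in(0,\ell)\times SO(3)\times\mathbb R^3$. Its cutoff function is $\chi_b(x)=\chi_t(O^{-1}(x-z))$. Let $\mathbb E$ denote the average over $t\in(0,\ell)$ with density $2t/\ell^2$ and over $O$ with the Haar measure. Define a measure $\nu$ on blocks and a kernel $w$ by
$$\int f(b)\,d\nu=\mathbb E\Big[P^{-3}\int_{\mathbb R^3}f(t,O,z)\,dz\Big],\qquad w(x-y)=\frac{1-\int\chi_b(x)\chi_b(y)\,d\nu}{|x-y|}.$$

**Theorem 3.1.** *Let $\ell\ge1$. The kernel $w$ is of positive type, satisfies $0\le w\le1/|x|$, and equals $1/|x|$ for $|x|\ge4\ell$. For $\alpha\in\{0,1\}$ and all $\rho\in\mathcal I$,*
$$\Big|F^\alpha(\rho)-\alpha D_w(\rho)-\int F^\alpha(\chi_b\rho)\,d\nu\Big|\le\frac C\ell\int\big(\rho+\rho^2+|\nabla\sqrt\rho|^2\big).\tag{5}$$

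The strategy is that of [14, Sections 4.1 and 4.2]. There, the lower bound comes from the Graf–Schenker inequality [5], and the upper bound from product states averaged over translations, rotations and dilations. We modify it in two ways. The weight $2t/\ell^2$ yields an inequality of Graf–Schenker type for cubes. We also place the charge missing between the blocks in thin sheets inside the gaps. As a result, both bounds contain the same convex functional, and the error is of order $1/\ell$.

### 3.2. Approximation property without compactness

**Theorem 3.2.** *There is a universal constant $C_0$ with the following property. Let $L\ge1$ and $0<\delta\le1$, and set*
$$\ell=C_0L^2/\delta,\qquad h=1/(L\ell^3).$$
*There are convex networks $\Phi^0,\Phi^1$ with $d\le C\ell^{14}$ inputs and at most $\exp(C\ell^{14})$ neurons, and a quadratic form $Q\ge0$ on $\mathbb R^d$, such that the functionals*
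$$\mathcal F=D_w+\mathcal{NN}_{\Phi^1},\qquad\mathcal X=\mathcal{NN}_{\Phi^1-\Phi^0-Q}$$
*satisfy*
$$|F(\rho)-\mathcal F(\rho)|+|E_{\rm xc}(\rho)-\mathcal X(\rho)|\le\delta\int(\rho+\rho^2)\qquad\text{for all }\rho\in\mathcal C_L.\tag{6}$$
*The functional $\mathcal F$ is nonnegative, convex, continuous and translation invariant on $X$. Both $\mathcal F$ and $\mathcal X$ are Gâteaux differentiable at every strictly positive $\rho\in X$.*

By Lemma 2.1, for $s\ge1/L$ this approximates the regularized functional $\rho\mapsto F(\rho_s)$ on the whole positive cone of $L^1$. For fixed $L$, the range is of order $1/\delta$. No finite-range construction does better, whether or not it is a network.

**Proposition 3.3.** *Let $R\ge1$, and let $u$ be a kernel equal to $1/|x|$ for $|x|\ge2R$. Let $\mathcal L(\rho)=\int f(z,\rho)\,dz$ converge absolutely on $\mathcal C_1$, where $f(z,\rho)$ depends only on $z$ and on $\rho|_{B(z,R)}$. If*
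$$|F(\rho)-D_u(\rho)-\mathcal L(\rho)|\le\delta\int(\rho+\rho^2)\qquad\text{for all }\rho\in\mathcal C_1,$$
*then $R\ge c/\delta$.*

### 3.3. An error estimate that is uniform in the particle number

For $0<s\le1$, take $\mathcal F$ and $\mathcal X$ from Theorem 3.2 with $L=s^{-4}$ and $\delta=s^8$. They depend on $s$ alone. Define the orbital-free and Kohn–Sham energies
$$E^{\rm OF}_{N,s}(v)=\inf\Big\{\mathcal F(\rho)+\langle v,\rho\rangle:\rho\in\mathcal C_{1/s},\ \int\rho=N\Big\},$$
$$E^{\rm KS}_{N,s}(v)=\inf_\gamma\Big[\operatorname{Tr}(-\Delta\gamma)+D(\rho_\gamma)+\mathcal X(\eta_{s^4}*\rho_\gamma)+\langle v,\rho_\gamma\rangle\Big].$$
The second infimum runs over all $0\le\gamma\le1$ with $\operatorname{Tr}\gamma=N$ and finite kinetic energy. The first problem is convex. In the second, the exchange–correlation potential exists and is bounded at every admissible $\gamma$, because $\eta_{s^4}*\rho_\gamma>0$.

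Let $L^p_{\rm u}$ be the space with norm $\|v\|_{p,\rm u}=\sup_x\|v\|_{L^p(x+[0,1]^3)}$. Note that $X^*\subset L^{3/2}_{\rm u}$. For $v\in L^{3/2}_{\rm u}$, let $\omega_v(s)$ be the least constant such that
$$|\langle v-v_r,\rho\rangle|\le\omega_v(s)\int\big(\rho+|\nabla\sqrt\rho|^2\big)\qquad\text{for all }\rho\in\mathcal I,\ 0<r\le s .\tag{7}$$
This is a one-body quantity, independent of $N$.

**Theorem 3.4.** *There is a universal $s_0>0$ such that the following holds for $0<s\le s_0$. Let $v\in L^{3/2}_{\rm u}$ and $r\in[s,1]$ satisfy $\omega_v(r)\le1/4$. Then for every $N>0$,*
$$-Cs^2\le\frac{E^{\rm OF}_{N,s}(v)-E_N(v)}N\le C\big(r^{-4}\omega_v(s)+s^2\big),\tag{8}$$
$$\frac{|E^{\rm KS}_{N,s}(v)-E_N(v)|}N\le Cr^{-4}\big(\omega_v(s)+s\big).\tag{9}$$

The next proposition estimates $\omega_v$ for the usual classes of potentials.

**Proposition 3.5.** *Let $0<s\le1$.*

(i) *If $3/2\le p\le3$, then $\omega_v(s)\le C\|v\|_{p,\rm u}\,s^{2-3/p}$.*

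(ii) *If $v\in X^*$, then $\omega_v(s)\to0$ as $s\to0$.*

(iii) *Let $v=-\mu*|x|^{-1}$, where $\mu$ is a finite signed measure with $|\mu|(x+[0,1]^3)\le Z$ for all $x$. Then $\omega_v(s)\le CZs$.*

**Corollary 3.6.** *Let $E_{N,s}$ denote either $E^{\rm OF}_{N,s}$ or $E^{\rm KS}_{N,s}$.*

(i) *For every $v\in X^*$, we have $\sup_{N>0}N^{-1}|E_{N,s}(v)-E_N(v)|\to0$ as $s\to0$.*

(ii) *Let $Z\ge1$, $0<\varepsilon\le1$ and $s=c\varepsilon Z^{-5}$. The networks then have range at most $(2Z/\varepsilon)^C$ and at most $\exp((2Z/\varepsilon)^C)$ neurons, and*
$$|E_{N,s}(v)-E_N(v)|\le\varepsilon N$$
*for every $N>0$ and every finite sum $v=-\sum_jZ_j|\cdot-y_j|^{-1}$, $Z_j>0$, with total charge at most $Z$ in each unit cube.*

*Remark 1.* No choice of a compact set $K$ in (1) can give part (ii), even for hydrogen atoms. Let $v^y=-|\cdot-y|^{-1}$. As $|y|\to\infty$, we have $\langle v^y,\rho\rangle\to0$ uniformly on $K$, so the approximate energy tends to its value at $v=0$. But $E_1(v^y)\le-1/4$ and $E_1(0)=0$. The worst error over these potentials and $v=0$ is therefore at least $1/8$.

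*Remark 2.* The theorem of [1] applies to an abstract class of convex functionals. Ours concerns the grand-canonical Coulomb functional, which is the example on $\mathbb R^3$ treated there. The weights of our networks are determined by the exact functionals in cubes of side at most $\ell+1$. The number of neurons is independent of the system but very large. We do not claim that it is optimal, or that the weights can be computed efficiently.

## 4. PROOFS

The Fourier transform is unitary, so that $D(\rho)=2\pi\int|\hat\rho(\xi)|^2|\xi|^{-2}d\xi$.

### 4.1. Proofs of Section 2

*Proof of Lemma 2.1.* The gradient of $32\pi\eta$ has length $|x|e^{-|x|}$. Its Hessian has the eigenvalues $(|x|-1)e^{-|x|}$ and $-e^{-|x|}$. Hence $\eta\in\mathcal C_1$, which gives $\rho_s\in\mathcal C_{1/s}$. Since $\eta$ is radially decreasing, $\eta_s\le(r/s)^3\eta_r$. For $\rho\in\mathcal C_{1/s}$, (2) gives $\rho_s\ge\rho\int\eta(y)e^{-|y|}dy$. This proves (i).

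The first claim in (ii) follows from (F1). For (3), insert $y=s^2|\xi|^2$ in
$$6y(1+y)^{-6}\le1-(1+y)^{-6}\le6y$$
and integrate against $2\pi|\hat\rho(\xi)|^2|\xi|^{-2}$. $\square$

*Proof of Lemma 2.2.* The function $\Phi$ is a monotone norm of nonnegative convex functions, hence convex. It satisfies $\Phi(0)=0$ and
$$|\Phi(a)-\Phi(a')|\le C_\Phi(1+|a|+|a'|)|a-a'|.$$
Also $\int|a_\rho(z)|\,dz\le d\|\rho\|_1$ and $\sup_z|a_\rho(z)|\le h^{-3}\|\rho\|_1$. The first assertion follows.

The function $\Phi$ is $C^1$ on $\{\Phi>0\}$, and this set contains $\mathbb R_+^d\setminus\{0\}$ because of the neuron $A_1$. For $\rho>0$, dominated convergence therefore gives the directional derivative $\sigma\mapsto\int\nabla\Phi(a_\rho(z))\cdot a_\sigma(z)\,dz$. This is a bounded linear functional on $L^1$. $\square$

### 4.2. Proof of Theorem 3.1

A nonnegative $C^2$ function $f$ on $\mathbb R$ satisfies Glaeser's inequality $|f'|^2\le2\|f''\|_\infty f$ [4]. Since $\|\kappa_t''\|_\infty\le2\|\varphi'\|_\infty$, the functions $\sqrt\varphi$, $\sqrt{\kappa_t}$ and $\sqrt{\chi_b}$ have a universal Lipschitz constant. Moreover, $\int\kappa_t=t$, and $\kappa_t'$ is supported in two unit intervals. Using $\mathbb EP^{-1}\le2/\ell$, we obtain for every $x$
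$$\int\chi_b(x)\,d\nu\le1,\qquad\int|\nabla\sqrt{\chi_b}(x)|^2\,d\nu\le C/\ell .\tag{10}$$
It follows that $0\le w\le1/|x|$. The support of $\chi_b$ has diameter less than $4\ell$, so $w=1/|x|$ for $|x|\ge4\ell$. By the definition of $w$ and Young's inequality,
$$\int D(\chi_b\rho)\,d\nu=D(\rho)-D_w(\rho)\le C\ell^2\int\rho^2 .\tag{11}$$

**Lemma 4.1.** *We have*
$$w(x)=w^0(x)+\int\frac{\cos(\xi\cdot x)}{|x|}\,m(d\xi),$$
*where $w^0$ is continuous and of positive type with $w^0(0)\le C/\ell$, and $m$ is a positive measure of mass at most $C/\ell$. In particular, $w$ is of positive type.*

*Proof.* Put $g_t=P^{-3}\chi_t*\chi_t$, so that $|x|w(x)=1-\mathbb Eg_t(O^{-1}x)$. Put also
$$g^0_t(x)=t^{-3}\big(1_{[-t/2,t/2]^3}*1_{[-t/2,t/2]^3}\big)(x)=\prod_i(1-|x_i|/t)_+,\qquad w^0(x)=\frac{1-\mathbb Eg^0_t(O^{-1}x)}{|x|}.$$

For a unit vector $e$, the function $r\mapsto\prod_i(1-r|e_i|)_+$ is convex on $[0,\infty)$, since its factors are nonnegative, nonincreasing and convex. It equals one at zero, has slope at least $-\sqrt3$ there, and vanishes for $r\ge\sqrt3$. Its average $H$ over $e$ has the same properties. Hence
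$$H(r)=\int(1-r/y)_+\,\varpi(dy),$$
where $\varpi(dy)=yH''(dy)$ is a probability measure on $(0,\sqrt3]$ with $\int y^{-1}\varpi(dy)\le\sqrt3$. Since
$$\int_0^\ell\Big(1-\frac r{yt}\Big)_+\frac{2t}{\ell^2}\,dt=\Big(1-\frac r{y\ell}\Big)_+^2,$$
we find
$$w^0=\int u^{y\ell}\,\varpi(dy),\qquad u^\lambda(x)=\frac{1-(1-|x|/\lambda)_+^2}{|x|}.$$
The function $u^\lambda$ is continuous, vanishes at infinity and has maximum $u^\lambda(0)=2/\lambda$. It satisfies $-\Delta u^\lambda=2\lambda^{-2}|x|^{-1}1_{|x|<\lambda}$. Its Fourier transform is therefore a positive multiple of $(1-\cos\lambda|\xi|)/|\xi|^4\ge0$. This proves the claims about $w^0$.

Convolution with a probability density does not increase the modulus of a Fourier transform, and $P>t$. So the even continuous function $g_t^0-g_t$ has a nonnegative Fourier transform. Its value at zero is
$$1-g_t(0)\le1-(t-1)_+^3/P^3\le12/P.$$
Thus $\mathbb E(g_t^0-g_t)(O^{-1}x)=\int\cos(\xi\cdot x)\,m(d\xi)$ for a positive measure $m$ of mass at most $24/\ell$. $\square$

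*Lower bound on $F^\alpha$.* Write $N=\int\rho$. Let $\Gamma$ have density $\rho$ and energy at most $F^\alpha(\rho)+\varepsilon$. We use its localization (F4) as a trial state for $F^\alpha(\chi_b\rho)$. For $\psi\in H^1$,
$$|\nabla(\sqrt{\chi_b}\psi)|^2=\chi_b|\nabla\psi|^2+|\nabla\sqrt{\chi_b}|^2|\psi|^2+\operatorname{Re}(\bar\psi\nabla\psi)\cdot\nabla\chi_b,$$
and the last term integrates to zero in $z$. Apply this to the eigenfunctions of $\gamma_\Gamma$. With (10) and the definition of $w$, we get
$$\alpha D_w(\rho)+\int F^\alpha(\chi_b\rho)\,d\nu\le F^\alpha(\rho)+\varepsilon+CN/\ell-\alpha I_w(\Gamma).\tag{12}$$
For $\alpha=0$ the last term is absent, and we are done.

Let $\alpha=1$. Since $\operatorname{Tr}(-\Delta\gamma_\Gamma)\ge T(\rho)$ and $E_{\rm xc}\le0$, we have $I(\Gamma)\le\varepsilon$. Split
$$\frac{\cos(\xi\cdot x)}{|x|}=(1+\cos(\xi\cdot x))\frac{1-e^{-|x|}}{|x|}+(1+\cos(\xi\cdot x))\frac{e^{-|x|}}{|x|}-\frac1{|x|}.$$
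The first kernel on the right is a product of continuous functions of positive type and equals $2$ at the origin, so (F6) applies to it. The second kernel is nonnegative with integral at most $8\pi$, so its $I_u$ is at least $-D_u(\rho)\ge-4\pi\int\rho^2$. Hence, uniformly in $\xi$,
$$I_{\cos(\xi\cdot x)/|x|}(\Gamma)\ge-N-4\pi\int\rho^2-\varepsilon .$$
Lemma 4.1 and (F6) now give $I_w(\Gamma)\ge-C\ell^{-1}(N+\int\rho^2+\varepsilon)$. Insert this in (12) and let $\varepsilon\to0$.

*Upper bound on $F^\alpha$.* Consider the $P$-periodic function
$$\vartheta_t(x)=\sum_{j\in\mathbb Z}\big[\kappa_t(x-jP)+3\varphi(x-P/2-jP)\big],\qquad x\in\mathbb R .$$
It has mean one, and the supports of its terms are at mutual distance at least $1/2$. Since
$$\vartheta_t-1=\varphi*\sum_j\big(3\delta_0-1_{[-3/2,3/2]}\big)(\cdot-P/2-jP),$$
its Fourier coefficients satisfy $c_0=1$ and, with $\lambda=2\pi j/P\neq0$,
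$$|c_j|=\frac1P\Big|\int\varphi(x)e^{-i\lambda x}dx\Big|\,\Big|3-\frac{2\sin(3\lambda/2)}\lambda\Big|\le\frac CP\min\Big\{\frac{|j|}P,\frac P{|j|}\Big\}.\tag{13}$$

For the rest of this proof, let $\mathbb E$ also include the uniform average over $y\in[0,1]^3$. Put
$$\theta(x)=\prod_{i=1}^3\vartheta_t\big((O^{-1}x)_i-Py_i\big)=\sum_{k\in\mathbb Z^3}\chi_{b_k}(x)+\zeta(x),\qquad b_k=(t,O,PO(k+y)).$$
Here $\zeta$ collects the products containing at least one factor $3\varphi$. The function $\sqrt\zeta$ is bounded and Lipschitz with universal constants. For fixed $t$ and $O$, a given point lies in its support with probability at most $3/P$. By (F2),
$$\mathbb EJ^\alpha(\zeta\rho)\le\mathbb ET(\zeta\rho)\le\frac C\ell\int\big(\rho+\rho^{5/3}+|\nabla\sqrt\rho|^2\big).\tag{14}$$
We have $\mathbb E\theta=1$ and $\mathbb E\sum_kf(b_k)=\int f\,d\nu$. So (F1), (F5) and (11) give
$$F^\alpha(\rho)\le\mathbb EF^\alpha(\theta\rho)\le\alpha D_w(\rho)+\int F^\alpha(\chi_b\rho)\,d\nu+\mathbb EJ^\alpha(\zeta\rho)+\alpha\big(\mathbb ED(\theta\rho)-D(\rho)\big).\tag{15}$$

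It remains to bound the last term. Expand $\theta$ in its absolutely convergent Fourier series, with coefficients $c_k=c_{k_1}c_{k_2}c_{k_3}$. The average over $y$ removes the cross terms, so
$$\mathbb ED(\theta\rho)-D(\rho)=2\pi\int|\hat\rho(\xi)|^2\,\Sigma(\xi)\,d\xi,\qquad\Sigma(\xi)=\mathbb E\sum_{k\ne0}\frac{|c_k|^2}{|\xi+2\pi Ok/P|^2}.$$
The average of $|\xi+O\xi'|^{-2}$ over $O$ equals $|\xi'|^{-2}\Theta(|\xi|/|\xi'|)$, where
$$\Theta(r)=\frac1{2r}\log\frac{1+r}{|1-r|}.$$
This function is bounded away from an integrable singularity at $r=1$. Hence $\int_0^r\Theta\le Cr$ for all $r>0$.

Let $P_n=3\cdot2^n$. By (13), for all $P\in[P_n,2P_n]$ we have $|c_j|\le\bar c_j$, where $\bar c_0=1$ and $\bar c_j=CP_n^{-1}\min\{|j|/P_n,P_n/|j|\}$. Direct summation gives
$$\sum_j\bar c_j^2\le C,\qquad\sum_{j\ne0}\frac{\bar c_j^2}{j^2}\le CP_n^{-3},\qquad\text{and so}\qquad\sum_{k\ne0}\frac{\bar c_k^2}{|k|^2}\le CP_n^{-3},$$
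with $\bar c_k=\bar c_{k_1}\bar c_{k_2}\bar c_{k_3}$. On this range of $P$, the density of $t$ is at most $4P_n/\ell^2$. The contribution of the range to $\Sigma(\xi)$ is therefore at most
$$\frac{CP_n}{\ell^2}\sum_{k\ne0}\frac{\bar c_k^2P_n^2}{|k|^2}\int_0^{2P_n}\Theta\Big(\frac{|\xi|P}{2\pi|k|}\Big)dP\le\frac{CP_n}{\ell^2}.$$
Summing over $P_n\le\ell+3$ gives $\Sigma\le C/\ell$. So the last term of (15) is at most $C\ell^{-1}\int\rho^2$. Together with (14) and $\rho^{5/3}\le\rho+\rho^2$, this proves (5). $\square$

### 4.3. Proof of Theorem 3.2

We first show that $F^\alpha$ is stable under small relative changes of a density and its gradient. Convexity is used for a similar purpose in [14].

**Lemma 4.2.** *Let $\rho\in\mathcal C_L$, and let $0\le\chi\le1$ have a Lipschitz square root. Let $0<\tau\le1/2$, and suppose that $\tilde\rho\in C^1$ satisfies*
$$|\tilde\rho-\rho|\le\tau\rho,\qquad|\nabla\tilde\rho-\nabla\rho|\le\tau L\rho\qquad\text{on }\operatorname{supp}\chi .$$
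*Then*
$$|F^\alpha(\chi\tilde\rho)-F^\alpha(\chi\rho)|\le C\tau\Big[\alpha D(\chi\rho)+\int\big(\chi\rho^{5/3}+L^2\chi\rho+|\nabla\sqrt\chi|^2\rho\big)\Big].$$

*Proof.* For $|\lambda|\le1$ put $\rho^\lambda=\rho+\lambda(\tilde\rho-\rho)/(2\tau)$. On $\operatorname{supp}\chi$ we have $\frac12\rho\le\rho^\lambda\le\frac32\rho$ and $|\nabla\rho^\lambda|\le\frac32L\rho$. By (F2), the convex function $g(\lambda)=F^\alpha(\chi\rho^\lambda)$ takes values in $[0,U]$, where $U$ is $C$ times the bracket. For $0\le\lambda\le1$, convexity gives
$$-\lambda U\le\lambda(g(0)-g(-1))\le g(\lambda)-g(0)\le\lambda(g(1)-g(0))\le\lambda U.$$
Take $\lambda=2\tau$. $\square$

The next lemma uses supporting hyperplanes, as does [1, Lemma 4.1]. Here the domain is unbounded. The error must also vanish linearly at the origin, because it will be integrated over $\mathbb R^3$.

**Lemma 4.3.** *Let $B\ge2$ and $0<\varepsilon\le1/2$. Let $f:\mathbb R^d_+\to[0,\infty)$ be convex and let $Q\ge0$ be a quadratic form. Assume that, on $\mathbb R_+^d$,*

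(a) *$Q(a)\le B|a|^2$ and $|f(a)-Q(a)|\le B(|a|+|a|^{5/3})$;*

(b) *$f(\lambda a)=\lambda f(a)$ whenever $|a|\le1/B$ and $0\le\lambda\le1$.*

*Then there is a convex network $\Phi$ with at most $(B/\varepsilon)^{Cd}$ neurons such that*
$$|\Phi(a)-f(a)|\le C\varepsilon(|a|+|a|^2)\qquad\text{on }\mathcal K=\{a:\min_ka_k\ge e^{-B}|a|\}.$$

*Proof.* Write $\psi(a)=|a|+|a|^2$ and $\tau=\varepsilon/B$. By (a), $f\le2B\psi$. We treat three ranges of $|a|$.

*Large inputs.* Let $B_1=B+B^3/\varepsilon^2$. Then $|f-Q|\le\varepsilon|a|^2+B_1|a|$ on $\mathbb R_+^d$. Put $q(a)=Q(a)-B_1\sum_ka_k$. We have $q\le f+\varepsilon|a|^2$ on $\mathbb R^d_+$, and $q\ge f-3\varepsilon|a|^2$ there when $|a|\ge B_1/\varepsilon$.

*Intermediate inputs.* Let $\mathcal G$ be the set of vectors whose entries are integer powers of $1+\tau$ lying in $[e^{-B}/(4B),2B_1/\varepsilon]$. Each entry has at most $1+2\tau^{-1}(B+\log(8BB_1/\varepsilon))$ possible values, so $\#\mathcal G\le(B/\varepsilon)^{Cd}$. Every $\bar a\in\mathcal G$ is an interior point of $\mathbb R^d_+$. Hence there is an affine function $A_{\bar a}\le f$ with equality at $\bar a$. In particular, $A_{\bar a}(0)\le f(0)=0$.

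Let $a\in\mathcal K$ with $1/(4B)\le|a|\le B_1/\varepsilon$. Rounding its entries upward gives $\bar a\in\mathcal G$ with $a\le\bar a\le(1+\tau)a$ componentwise. The vector $y=(\bar a-a)/\tau$ satisfies $0\le y\le a$. Thus $\bar a\pm y\in\mathbb R^d_+$ and $|\bar a\pm y|\le3|a|$. The function $g(\lambda)=(f-A_{\bar a})(\bar a+\lambda y)$ is convex and nonnegative on $[-1,1]$, and $g(0)=0$. Therefore
$$f(a)-A_{\bar a}(a)=g(-\tau)\le\tau\big(g(-1)+g(1)\big)\le\tau\big(f(\bar a-y)+f(\bar a+y)\big)\le36\varepsilon\psi(a).\tag{16}$$

*Small inputs.* Let $a\in\mathcal K$ with $0<|a|<1/(4B)$. Put $a'=a/(4B|a|)$, and let $\bar a$ be the rounding of $a'$. Then $|2\bar a|\le1/B$, so by (b) the function $f$ is linear on the segment from $0$ to $2\bar a$. The affine minorant $A_{\bar a}$ touches $f$ at the midpoint, hence on the whole segment. So $A_{\bar a}(0)=0$, and (16) gives
$$f(a)-A_{\bar a}(a)=4B|a|\,\big(f(a')-A_{\bar a}(a')\big)\le72\varepsilon|a| .$$

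Now use as neurons $q$, the functions $A_{\bar a}$ for $\bar a\in\mathcal G$, and $\varepsilon\sum_ka_k$. Their number is $M=\#\mathcal G+2$. Let $\Psi$ be the maximum of their positive parts. The three cases show that $|\Psi-f|\le C\varepsilon\psi$ on $\mathcal K$. Choose $p\ge2$ with $M^{1/p}\le1+\tau$. The network (4) then satisfies $\Psi\le\Phi\le(1+\tau)\Psi$, and $\tau\Psi\le C\varepsilon\psi$ on $\mathcal K$. $\square$

*Proof of Theorem 3.2.* We take $C_0\ge7$, so that the cutoffs $\chi=\chi_{(t,O,0)}$ are supported in $B(0,\ell)$.

Let $\beta$ be the quadratic B-spline, that is, the convolution of three copies of $1_{[-1/2,1/2]^3}$. It is $C^1$, supported in $[-\frac32,\frac32]^3$, and has a Lipschitz square root. It satisfies $\sum_{k\in\mathbb Z^3}\beta(x-k)=1$ and $\sum_{k\in\mathbb Z^3}k\beta(x-k)=x$. Define
$$S_a(x)=\sum_{k\in\Lambda}a_k\beta(x/h-k),\qquad f^\alpha(a)=\mathbb E\big[P^{-3}F^\alpha(\chi S_a)\big],\qquad Q(a)=\mathbb E\big[P^{-3}D(\chi S_a)\big].$$
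Then $f^\alpha$ is convex and nonnegative on $\mathbb R_+^d$, and $Q$ is a nonnegative quadratic form.

*Step 1: sampling.* Let $\rho\in\mathcal C_L$, $z\in\mathbb R^3$ and $a=a_\rho(z)$. Taking cell averages and then forming $S_a$ reproduces affine functions near every $x\in B(0,\ell)$. The value and the gradient of $S_a$ at $x$ involve a bounded number of cells, all within distance $4h$ of $x$. On these cells, (2) and $Lh\le1$ show that $\rho(z+\cdot)$ differs from its first-order Taylor polynomial at $x$ by at most $C(Lh)^2\rho(z+x)$. Hence
$$|S_a(x)-\rho(z+x)|\le C(Lh)^2\rho(z+x),\qquad|\nabla S_a(x)-\nabla\rho(z+x)|\le CL^2h\,\rho(z+x).$$
So Lemma 4.2 applies with $\tau=CLh=C\ell^{-3}$, which is at most $1/2$ if $C_0$ is large.

Integrate its conclusion over the blocks, using translation invariance, (10) and (11). Then add (5), noting that $|\nabla\sqrt\rho|^2\le L^2\rho/4$. This gives
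$$\Big|F^\alpha(\rho)-\alpha D_w(\rho)-\int f^\alpha(a_\rho(z))\,dz\Big|\le\frac{CL^2}\ell\int(\rho+\rho^2).\tag{17}$$
Since $|D(\chi S_a)-D(\chi\rho(z+\cdot))|\le3\tau D(\chi\rho(z+\cdot))$, (11) also gives
$$|D(\rho)-D_w(\rho)-\mathcal{NN}_Q(\rho)|\le\frac C\ell\int\rho^2 .\tag{18}$$

*Step 2: the networks.* For $a\in\mathbb R^d_+$ we have $0\le S_a\le|a|$. The Cauchy–Schwarz inequality gives
$$|\nabla\sqrt{S_a}|^2\le\sum_ka_k\big|\nabla\sqrt{\beta(\cdot/h-k)}\big|^2\le Ch^{-2}|a|.$$
The support of $\chi$ has volume at most $P^3$. Using (F2), we obtain
$$Q(a)\le C\ell^2|a|^2,\qquad|f^\alpha(a)-\alpha Q(a)|\le Ch^{-2}(|a|+|a|^{5/3}).$$
If $|a|\le\ell^{-3}$, then $\int\chi S_a\le1$, and (F3) gives $f^\alpha(\lambda a)=\lambda f^\alpha(a)$ for $0\le\lambda\le1$. Finally, for $\rho\in\mathcal C_L$, (2) implies
$$\min_ka_\rho(z)_k\ge d^{-1}e^{-7L\ell}|a_\rho(z)|.$$

Let $B$ be a sufficiently large universal multiple of $h^{-2}=L^2\ell^6$. Then the pair $(f^\alpha,\alpha Q)$ satisfies the hypotheses of Lemma 4.3, and $a_\rho(z)\in\mathcal K$ for all $z$ and all $\rho\in\mathcal C_L$. Apply the lemma with $\varepsilon=1/(\ell d^2)$ to obtain $\Phi^\alpha$. Since $\int|a_\rho|\le d\int\rho$ and $\int|a_\rho|^2\le d^2\int\rho^2$,
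$$\Big|\mathcal{NN}_{\Phi^\alpha}(\rho)-\int f^\alpha(a_\rho(z))\,dz\Big|\le\frac C\ell\int(\rho+\rho^2).\tag{19}$$
By (17)–(19), the left side of (6) is at most $CL^2\ell^{-1}\int(\rho+\rho^2)$. This proves (6) for large $C_0$.

As $L\le\sqrt\ell$, we have $d\le125L^3\ell^{12}\le125\,\ell^{27/2}$. The logarithm of the number of neurons is at most $Cd\log(B/\varepsilon)\le C\ell^{14}$. The structural claims follow from Lemma 2.2, since $D_w$ and $\mathcal{NN}_Q$ are bounded, nonnegative, translation invariant quadratic forms on $X$ and $L^1$, respectively. $\square$

### 4.4. Proof of Theorem 3.4

Fix $v$, $r$ and $N$. All densities in this subsection belong to $\mathcal I$ and have mass $N$. The Hölder and Sobolev inequalities on unit cubes give
$$\int|v|\rho\le C\|v\|_{3/2,\rm u}\int\big(\rho+|\nabla\sqrt\rho|^2\big),\tag{20}$$
so all pairings below are finite. By (F2),
$$F(\rho)\ge\tfrac34T(\rho)+D(\rho)-CN.\tag{21}$$
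By (7) and (F2), $|\langle v-v_r,\rho\rangle|\le\frac14(N+T(\rho))$. As $v_r$ is bounded, it follows that $E_N(v)$ is finite. Define the excess energy
$$\operatorname{ex}(\rho)=F(\rho)+\langle v,\rho\rangle-E_N(v)\ge0 .$$

The Hartree and potential energies need not be of order $N$. To obtain bounds that are linear in $N$, we compare a density with its own mollification, so that the long-range contributions cancel.

**Lemma 4.4.** *For every $\rho$ and $0<s\le r$,*
$$T(\rho)\le2\operatorname{ex}(\rho)+Cr^{-4}N,\qquad\int\rho_s^2\le Cs^{-6}(\operatorname{ex}(\rho)+N).\tag{22}$$

*Proof.* Since $\rho_r\in\mathcal C_{1/r}$, (F2) and Young's inequality give
$$F(\rho_r)\le D(\rho_r)+C\int\rho_r^{5/3}+Cr^{-2}N\le D(\rho_r)+r^2\int\rho_r^2+Cr^{-4}N.$$
Use $\rho_r$ as a trial density for $E_N(v)$. With (21) and (3), we find
$$\operatorname{ex}(\rho)\ge F(\rho)-F(\rho_r)+\langle v-v_r,\rho\rangle\ge\tfrac12T(\rho)+r^2\int\rho_r^2-Cr^{-4}N.$$
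This proves the first bound. The second follows from $\rho_s\le(r/s)^3\rho_r$ and $r\le1$. $\square$

Write $\omega=\omega_v(s)\le1/4$.

*A trial density.* Choose $\sigma$ with $\operatorname{ex}(\sigma)\le s^2N$, and put $\rho^*=\sigma_s\in\mathcal C_{1/s}$. By Lemma 2.1 and (7), we have $T(\rho^*)\le T(\sigma)$ and $\operatorname{ex}(\rho^*)\le\operatorname{ex}(\sigma)+\omega(N+T(\sigma))$. Applying (22) to $\sigma$ yields
$$T(\rho^*)\le Cr^{-4}N,\qquad\int(\rho^*)^2\le Cs^{-6}N,\qquad\operatorname{ex}(\rho^*)\le C(r^{-4}\omega+s^2)N.\tag{23}$$

*Proof of (8).* Since $\mathcal C_{1/s}\subset\mathcal C_L$, (6) holds on $\mathcal C_{1/s}$ with $\delta=s^8$. Inserting $\rho^*$ and using (23) gives the upper bound.

For any $\rho\in\mathcal C_{1/s}$, Lemma 2.1(i) and (22) give $\int\rho^2\le Cs^{-6}(\operatorname{ex}(\rho)+N)$. If $s_0$ is small, then
$$\mathcal F(\rho)+\langle v,\rho\rangle-E_N(v)\ge\operatorname{ex}(\rho)-Cs^2(\operatorname{ex}(\rho)+N)\ge\tfrac12\operatorname{ex}(\rho)-Cs^2N .$$
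This proves the lower bound. It also shows that almost minimizers of the network problem are almost minimizers of the exact one.

*Proof of (9).* Write $\bar\rho=\eta_{s^4}*\rho\in\mathcal C_L$. Minimizing first over $\gamma$ with a given density shows that $E^{\rm KS}_{N,s}(v)=\inf_\rho\mathcal E(\rho)$, where
$$\mathcal E(\rho)=T(\rho)+D(\rho)+\mathcal X(\bar\rho)+\langle v,\rho\rangle .$$
By (6),
$$\mathcal E(\rho)=F(\bar\rho)+\langle v,\rho\rangle+[T(\rho)-T(\bar\rho)]+[D(\rho)-D(\bar\rho)]+\mathcal R,\qquad|\mathcal R|\le s^8\Big(N+\int\bar\rho^2\Big).\tag{24}$$

For the lower bound, (3) gives $D(\rho)-D(\bar\rho)+\mathcal R\ge-s^8N$. By (7) and $T(\rho)\ge T(\bar\rho)$,
$$\langle v,\rho-\bar\rho\rangle+T(\rho)-T(\bar\rho)\ge-\omega(N+T(\bar\rho)).$$
Applying (22) to $\bar\rho$, we conclude that for every $\rho$,
$$\mathcal E(\rho)-E_N(v)\ge(1-2\omega)\operatorname{ex}(\bar\rho)-Cr^{-4}\omega N-s^8N\ge-Cr^{-4}(\omega+s)N.$$

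For the upper bound, take $\rho=\rho^*$ in (24). The first two terms add up to at most $E_N(v)+\operatorname{ex}(\rho^*)$. By (3), (23) and $\|\bar\rho\|_2\le\|\rho\|_2$, the last two add up to at most $Cs^2N$. To bound the kinetic term, use $\rho\in\mathcal C_{1/s}$ and (2) to get
$$|\rho(x-y)-\rho(x)|+s|\nabla\rho(x-y)-\nabla\rho(x)|\le\frac{2|y|}se^{|y|/s}\rho(x).$$
Integration against $\eta_{s^4}(y)$ shows that, for small $s_0$, Lemma 4.2 applies on $\mathcal C_{1/s}$ with $\alpha=0$, $\chi=1$, $\tilde\rho=\bar\rho$ and $\tau=Cs^3$. By (F2) and (23),
$$T(\rho)-T(\bar\rho)\le Cs^3\Big(\int\rho^{5/3}+s^{-2}N\Big)\le Cr^{-4}sN .$$
Adding these bounds proves (9). $\square$

### 4.5. Further proofs

*Proof of Proposition 3.3.* The argument quantifies the familiar self-interaction error of an electron shared between two distant sites [18]. Fix smooth functions $\sigma_\pm\ge0$ of mass $1/4$, supported in the unit balls around $(\pm3,0,0)$. The four functions $\frac12\eta+i\sigma_++j\sigma_-$, with $i,j\in\{0,1\}$, lie in $\mathcal C_{L_0}$ for some universal $L_0\ge1$. With $\lambda=L_0R$, put
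$$\rho^{ij}(x)=\lambda^{-3}\big(\tfrac12\eta+i\sigma_++j\sigma_-\big)(x/\lambda)\in\mathcal C_1 .$$
These densities have mass at most one, and $\int(\rho^{ij})^2\le C$. For a functional $G$, write
$$[G]=G(\rho^{11})-G(\rho^{10})-G(\rho^{01})+G(\rho^{00}).$$
Points of the two rescaled bumps are at distance between $4\lambda$ and $8\lambda$. No ball of radius $R$ meets both bumps, so $[\mathcal L]=0$. By (F3), $F$ is given on these four densities by a local expression, so $[F]=0$ as well. On the other hand, $[D_u]$ is the Coulomb interaction of the two bumps, which is at least $1/(128\lambda)$. The hypothesis thus gives $1/(128L_0R)\le C\delta$. $\square$

*Proof of Proposition 3.5.* (i) The case $p=3/2$ follows from (20), since mollification does not increase $\|v\|_{3/2,\rm u}$. Applying (20) to $v^2$ and using the Cauchy–Schwarz inequality gives
$$\int|v||\nabla\rho|\le C\|v\|_{3,\rm u}\int\big(\rho+|\nabla\sqrt\rho|^2\big).$$
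This holds for every translate of $\rho$. Moreover,
$$|\langle v-v_r,\rho\rangle|\le\int\eta_r(y)|y|\int_0^1\int|v(x)||\nabla\rho(x-\lambda y)|\,dx\,d\lambda\,dy,$$
so the case $p=3$ follows. For $3/2<p<3$, normalize $\|v\|_{p,\rm u}=1$ and put $\lambda=s^{-3/p}$. Then
$$\|v1_{|v|>\lambda}\|_{3/2,\rm u}\le\lambda^{1-2p/3}=s^{2-3/p},\qquad s\|v1_{|v|\le\lambda}\|_{3,\rm u}\le s\lambda^{1-p/3}=s^{2-3/p}.$$
The claim follows because $\omega_v$ is subadditive in $v$.

(ii) Write $v$ as the sum of a bounded function and a function of arbitrarily small $L^{3/2}$ norm. Apply (i) with $p=3$ to the first and with $p=3/2$ to the second.

(iii) For $0<r\le s$ we have $v-v_r=-\mu*Y$, where $Y=|x|^{-1}-\eta_r*|x|^{-1}$. By Newton's theorem and $r\le1$,
$$0\le Y(x)\le\frac1{|x|}\int_{|y|>|x|}\eta_r(y)\,dy\le Ce^{-|x|/4}\,\frac{e^{-|x|/(4r)}}{|x|}.$$
The last fraction has $L^{3/2}$ norm $Cr$. Hence $\|Y(\cdot-y)\|_{L^{3/2}(x+[0,1]^3)}\le Cre^{-|x-y|/4}$. Minkowski's inequality gives $\|v-v_r\|_{3/2,\rm u}\le CZr$, and (20) completes the proof. $\square$

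*Proof of Corollary 3.6.* For (i), use Proposition 3.5(ii) to fix $r$ with $\omega_v(r)\le1/4$, and let $s\to0$ in Theorem 3.4. For (ii), Proposition 3.5(iii) allows us to take $r$ equal to a small universal multiple of $1/Z$. Both errors are then at most $CZ^5sN$, which is at most $\varepsilon N$ if the constant in the choice of $s$ is small. The bounds on the range and on the number of neurons follow from Theorem 3.2 with $\ell=C_0s^{-16}$. $\square$
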